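\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LCB}{\mathit{LCB}}
\newcommand{\UCB}{\mathit{UCB}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\opt}{\mathrm{opt}}

\title{A Short Proof of the COUP Guarantee\\for Utilitarian Algorithm Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utilitarian algorithm configuration uses time-limited trial runs to find parameters under which an algorithm has high expected utility. The COUP procedure of Graham and Leyton-Brown does this over infinite parameter spaces, and their main theorem says that, with high probability, each of its phases returns a near-optimal configuration. Their proof estimates both a capped utility and a runtime distribution function, and then combines the two errors with a bound on the bias from capping. We show that this detour can be removed. Each of COUP's confidence bounds is already an ordinary Hoeffding bound on a single average, and the theorem follows in a few lines. The procedure and its constants are unchanged, and the bound on the failure probability drops from $\delta$ to $3\delta/4$.
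\end{abstract}

\section{Introduction}

In \emph{algorithm configuration} we run an algorithm on sample inputs in order to choose its parameters. In the \emph{utilitarian} version of the problem a run of length $t$ is worth $u(t)$, and we want a configuration with large expected utility. Trial runs are cut off at a captime $\kappa$, so the utility of a long run is never observed. \citet{coup} introduced COUP (Continuous, Optimistic Utilitarian Procrastination) to solve this problem when there are infinitely many configurations. Their main result, Theorem~2 of their paper, guarantees that the configuration returned in every phase is near-optimal. The part of their proof that goes beyond standard bandit arguments deals with capping. It treats COUP's lower confidence bound as an estimate of capped utility minus a bias correction. The correction is itself estimated, so it needs an error analysis of its own.

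In this paper we give a proof with no bias correction to analyze. It rests on the identity
\[
u\big(\min(t,\kappa)\big)-u(\kappa)\,\mathbf 1\{t\ge\kappa\}\;=\;u(t)\,\mathbf 1\{t<\kappa\}.
\]
COUP's lower bound averages the left side over the runs it has performed. The right side lies in $[0,1]$ and never exceeds $u(t)$, so one tail of Hoeffding's inequality validates the bound. One more tail validates the upper bound. The runtime distribution function never enters. The whole proof consists of Lemma~\ref{lem:valid} and a union bound, and it is written out in Appendix~\ref{app:main}.

Section~\ref{sec:background} reviews earlier work and says what we borrow from it. Section~\ref{sec:one} treats the confidence interval of one configuration. Section~\ref{sec:few} shows that the same idea covers OUP, the finite version of COUP; the main theorem does not depend on that section. Section~\ref{sec:many} states the main theorem, Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:conclusion} concludes.

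\section{Background}\label{sec:background}

Configuration with guarantees is a form of \emph{approximate best-arm identification}. A standard approach is to build confidence intervals from the inequality of \citet{hoeffding} and to make them hold at all sample sizes by a union bound \citep{evendar}. One can then stop as soon as the lower bound of some arm is within $\epsilon$ of the upper bounds of its rivals \citep{lucb}. With infinitely many arms, one first draws a pool large enough to contain an arm from the top $\gamma$-fraction, and then searches the pool \citep{roychaudhuri,aziz}. The proof of \citet{coup} follows this outline, and so does ours.

What sets configuration apart is that the observations are capped. \citet{formalizing} gave axioms that lead to utility functions of runtime, and \citet{up} derived the confidence bounds from capped runs that COUP uses. Their derivation (their Lemmas 1--4) combines a deterministic bias bound, an estimate of the completion probability, and an estimate of the capped utility. \citet{coup} use the same three ingredients. \citet{practical} later replaced the Hoeffding bounds with sharper Kullback--Leibler bounds. Their lower bound is again assembled from separate estimates of the capped utility and the completion probability. We know of no earlier proof of the COUP theorem that is simpler than the original.

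Bracketing a mean by giving each unobserved outcome its worst and best possible values is an old idea \citep{manski}. The two population means that result appear in \citet[Section~3.2]{up}, in a hypothetical verification procedure that takes no samples. Our contribution is to notice that COUP's empirical bounds are exactly the Hoeffding bounds for these two means, and to base the analysis on that fact.

\section{The Case of a Single Configuration}\label{sec:one}

We work in the model of \citet{up} and \citet{coup}. The utility function $u:[0,\infty]\to[0,1]$ is nonincreasing, with $u(t)\to0$ as $t\to\infty$. The runtimes $t_{i1},t_{i2},\dots$ of configuration $i$ on successive instances are independent draws from a distribution $\D_i$, and $U_i=\E_{t\sim\D_i}[u(t)]$. Different configurations share instances, so we assume no independence between their runtimes.

After $m\ge1$ runs of $i$ at a captime $\kappa\in\{1,2,4,\dots\}$, both OUP and COUP compute
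\[
\widehat U_i=\frac1m\sum_{j=1}^m u\big(\min(t_{ij},\kappa)\big),\qquad
\widehat F_i=\frac1m\sum_{j=1}^m\mathbf 1\{t_{ij}<\kappa\},\qquad
\alpha=\alpha(m,\kappa)=\sqrt{\frac{\ln\big(Cm^2(\log_2\kappa+1)^2\big)}{2m}},
\]
where the constant $C>1$ is set by the procedure. The confidence bounds are
\begin{equation}\label{eq:bounds}
\LCB_i=\widehat U_i-\alpha-u(\kappa)\big(1-\widehat F_i\big),\qquad
\UCB_i=\widehat U_i+\big(1-u(\kappa)\big)\alpha .
\end{equation}

Each configuration starts with $m_i=0$, $\kappa_i=1$ and $\widehat F_i=0$, and its interval $[\LCB_i,\UCB_i]$ is $[0,1]$ for as long as $m_i=0$. To \emph{pull} $i$ is to do the following.
\begin{enumerate}
\item Increase $m_i$ by one.
\item Double $\kappa_i$ if $2\alpha\le u(\kappa_i)(1-\widehat F_i)$, where $\alpha=\alpha(m_i,\kappa_i)$ and $\widehat F_i$ is the stored value.
\item Obtain the runtimes of $i$ on instances $1,\dots,m_i$ capped at $\kappa_i$, and recompute $\widehat U_i$, $\widehat F_i$ and \eqref{eq:bounds} at $(m_i,\kappa_i)$.
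\end{enumerate}
\citet{coup} also propose the doubling test $2(1-u(\kappa_i))\alpha\le u(\kappa_i)(1-\widehat F_i+\alpha)$. All of our results hold for either test.

We use one outside result, \emph{Hoeffding's inequality} \citep{hoeffding}. Let $\bar X$ be the average of $m$ independent random variables with values in an interval of length $\ell\ge0$, and let $\alpha>0$. Then each of the events $\bar X>\E\bar X+\ell\alpha$ and $\bar X<\E\bar X-\ell\alpha$ has probability at most $e^{-2m\alpha^2}$. Throughout, $\zeta=\sum_{k\ge1}k^{-2}=\pi^2/6$.

\begin{lemma}\label{lem:valid}
Fix $i$ and $C$. Except with probability at most $2\zeta^2/C$, the bounds \eqref{eq:bounds} satisfy $\LCB_i\le U_i\le\UCB_i$ for all $m$ and $\kappa$.
\end{lemma}

Proofs appear in the appendices. The reason Lemma~\ref{lem:valid} holds is that $\LCB_i$ values every capped run at $0$, while $\UCB_i$ values it at $u(\kappa)$. The true value lies in between. Capping therefore moves each bound in the safe direction, and we do not need to know by how much.

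\section{The Case of a Fixed Pool: OUP}\label{sec:few}

OUP (Algorithm~\ref{alg:oup}) searches a given set of $n$ configurations. Let $\opt$ be a configuration with largest expected utility, and let $\Delta_i=U_\opt-U_i$.

\begin{definition}[$\epsilon$-optimal]
We call $i$ \emph{$\epsilon$-optimal} when $U_i\ge U_\opt-\epsilon$.
\end{definition}

\begin{algorithm}[ht]
\caption{OUP \citep{coup}}\label{alg:oup}
\begin{algorithmic}[1]
\State $I\gets\{1,\dots,n\}$; $C\gets 11n/\delta$
\Repeat
  \State pull a configuration in $I$ with largest $\UCB$
  \State $i^*\gets\arg\max_{i\in I}\LCB_i$
  \State eliminate from $I$ every $i$ with $\UCB_i<\LCB_{i^*}$
\Until{$|I|=1$ or the user interrupts}
\State \textbf{return} $i^*$
\end{algorithmic}
\end{algorithm}

The guarantee for OUP is stated in terms of the completion probability $F_i(\kappa)=\Pr(t_{i1}<\kappa)$.\footnote{\citet{coup} use $\le$ in $F_i$ but $<$ in $\widehat F_i$. This matters only when a runtime distribution has an atom at a captime. In that case this section needs the two conventions to agree, and either choice works. Theorem~\ref{thm:coup} does not involve $F_i$.} Write
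\[
w_i=2\alpha(m,\kappa)+u(\kappa)\big(1-F_i(\kappa)\big).
\]
During an execution we evaluate $w_i$ at $(m_i,\kappa_i)$, with $w_i=\infty$ if $m_i=0$. The two Hoeffding tails that Lemma~\ref{lem:valid} leaves unused show that the bounds are close to $U_i$.

\begin{lemma}\label{lem:close}
Fix $i$ and $C$. Except with probability at most $2\zeta^2/C$, we have $\LCB_i\ge U_i-w_i$ and $\UCB_i\le U_i+w_i$ for all $m$ and $\kappa$.
\end{lemma}

The next lemma is deterministic. It is the only place where the doubling test matters.

\begin{lemma}\label{lem:shrink}
If $i$ is pulled infinitely often with $C$ fixed, then $\UCB_i-\LCB_i\to0$.
\end{lemma}

Together these give Theorem~1 of \citet{coup}.

\begin{theorem}\label{thm:oup}
With probability at least $1-\delta$, the following hold throughout an execution of OUP.
\begin{enumerate}
\item[(a)] If $w_\opt\le\epsilon$, then $i^*$ is $\epsilon$-optimal.
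\item[(b)] If $w_i<\Delta_i$, then $i$ is never pulled again.
\item[(c)] If $w_i+w_\opt<\Delta_i$, then $i$ is eliminated.
\item[(d)] Left uninterrupted, OUP either stops with $i^*$ optimal or has $i^*$ optimal from some round on.
\end{enumerate}
\end{theorem}

\section{The Case of a Growing Pool: COUP}\label{sec:many}

Now let configurations $1,2,\dots$ be drawn independently from a distribution $\D_\A$ on a possibly uncountable set $\A$. Given these draws, runtimes behave as in Section~\ref{sec:one}. The benchmark is the quantile
\[
\OPT^\gamma=\sup\Big\{\mu:\Pr_{a\sim\D_\A}(U_a\le\mu)\le1-\gamma\Big\}.
\]

\begin{definition}[$(\epsilon,\gamma)$-optimal]
We call $a\in\A$ \emph{$(\epsilon,\gamma)$-optimal} when $U_a\ge\OPT^\gamma-\epsilon$.
\end{definition}

COUP (Algorithm~\ref{alg:coup}) takes $\delta\in(0,1)$ and, for each phase $p$, parameters $\epsilon_p,\gamma_p\in(0,1)$. Phase $p$ uses a pool of $n_p$ configurations, obtained by adding $n_p-n_{p-1}$ new ones, where $n_0=0$. As in the original, the procedure thus presupposes that $n_p$ is nondecreasing. This is automatic when $\gamma_p$ is nonincreasing.

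\begin{algorithm}[ht]
\caption{COUP \citep{coup}}\label{alg:coup}
\begin{algorithmic}[1]
\For{$p=1,2,\dots$}
  \State $n_p\gets\big\lceil\gamma_p^{-1}\ln\frac{\pi^2p^2}{3\delta}\big\rceil$; $C\gets36p^2n_p/\delta$
  \State draw from $\D_\A$ until the pool is $\{1,\dots,n_p\}$
  \State recompute \eqref{eq:bounds} with the new $C$ for every $i$ with $m_i\ge1$
  \While{$\max_{i\le n_p}\UCB_i-\max_{i\le n_p}\LCB_i\ge\epsilon_p$}
    \State pull a configuration in the pool with largest $\UCB$
  \EndWhile
  \State return $i^*=\arg\max_{i\le n_p}\LCB_i$ as the output of phase $p$
\EndFor
\end{algorithmic}
\end{algorithm}

The main theorem is Theorem~2 of \citet{coup}, with $3\delta/4$ in place of $\delta$.

\begin{theorem}\label{thm:coup}
With probability at least $1-3\delta/4$, simultaneously for all $p$, the configuration that COUP returns at the end of phase $p$ is $(\epsilon_p,\gamma_p)$-optimal.
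\end{theorem}

A phase can err only if its whole pool lies below $\OPT^{\gamma_p}$ or one of its intervals misses its target. The choice of $n_p$ makes the first event unlikely, and Lemma~\ref{lem:valid} does the same for the second.

The original proof does not discuss whether a phase must end. For completeness we record that it must, so the guarantee is never vacuous.

\begin{proposition}\label{prop:ends}
Every phase of COUP ends after finitely many pulls.
\end{proposition}

\section{Comparison to the Original Proof}\label{sec:compare}

To validate the intervals, \citet{coup} define an execution to be \emph{clean} when $\widehat F_i$ is close to $F_i(\kappa)$ and $\widehat U_i$ is close to the capped mean $U_i(\kappa)=\E[u(\min(t,\kappa))]$. Their Lemma~3 shows that executions are likely to be clean. Their Lemma~4, proved in the same way as their Lemma~2, then passes both errors through the bias bound $U_i(\kappa)-u(\kappa)(1-F_i(\kappa))\le U_i\le U_i(\kappa)$. Our Lemma~\ref{lem:valid} replaces all of this.

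\begin{center}
\begin{tabular}{lll}
\hline
Ingredient in the proof of Theorem~\ref{thm:coup} & Original & Here\\
\hline
Estimate of the runtime distribution function & needed & none\\
Bound on the size of the capping bias & needed & none\\
From concentration to valid intervals & seven-step chain & immediate\\
Hoeffding tails for each $(p,i,m,\kappa)$ & four (three are used) & two\\
Bound on the failure probability & $\delta$ & $3\delta/4$\\
\hline
\end{tabular}
\end{center}

The shortcut costs nothing in the width of the intervals. The original lower bound pays $(1-u(\kappa))\alpha$ for one estimate and $u(\kappa)\alpha$ for the other. These add up to $\alpha$, which is the price of one estimate of a variable in $[0,1]$.

The remaining two steps, sampling the pool and reading off the stopping rule, are standard, and we take them essentially as the original does.

Our argument also covers atoms, which cause two small and repairable slips in the original. First, under the original conventions $\widehat F_i$ need not approach $F_i$: if every runtime equals $1$, then at $\kappa=1$ they are $0$ and $1$. We never compare these quantities. Second, the original uses $\Pr(U_a\le\OPT^\gamma)\le1-\gamma$, which fails when $U_a$ is constant. We use $\Pr(U_a<\OPT^\gamma)\le1-\gamma$, which always holds.

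\section{Conclusion}\label{sec:conclusion}

We have proved COUP's guarantee by recognizing its confidence bounds as Hoeffding bounds for a pessimistic and an optimistic valuation of capped runs. This removes the runtime distribution function and the bias analysis from the proof. Any other confidence bound for the mean of a bounded variable could be applied to the same two valuations. It would be worth testing whether doing so with Kullback--Leibler bounds speeds up the procedure of \citet{practical}.

\appendix

\section{Deferred Proofs: The Main Theorem}\label{app:main}

\paragraph{Lemma~\ref{lem:valid}:} \textit{Fix $i$ and $C$. Except with probability at most $2\zeta^2/C$, the bounds \eqref{eq:bounds} satisfy $\LCB_i\le U_i\le\UCB_i$ for all $m$ and $\kappa$.}

\begin{proof}
Fix $m$ and $\kappa=2^{l-1}$. Put $u^-(t)=u(t)\mathbf 1\{t<\kappa\}\in[0,1]$ and $u^+(t)=u(\min(t,\kappa))\in[u(\kappa),1]$. These agree on completed runs and differ by $u(\kappa)$ on capped runs, so \eqref{eq:bounds} reads
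\begin{equation}\label{eq:key}
\LCB_i=\frac1m\sum_{j=1}^m u^-(t_{ij})-\alpha,\qquad
\UCB_i=\frac1m\sum_{j=1}^m u^+(t_{ij})+\big(1-u(\kappa)\big)\alpha .
\end{equation}
Since $u^-\le u\le u^+$, the first average has mean at most $U_i$ and the second has mean at least $U_i$. By Hoeffding's inequality, each of the events $\LCB_i>U_i$ and $\UCB_i<U_i$ has probability at most $e^{-2m\alpha^2}=1/(Cm^2l^2)$. Sum over $m,l\ge1$.
\end{proof}

\paragraph{Theorem~\ref{thm:coup}:} \textit{With probability at least $1-3\delta/4$, simultaneously for all $p$, the configuration that COUP returns at the end of phase $p$ is $(\epsilon_p,\gamma_p)$-optimal.}

\begin{proof}
Draw all configurations and runtimes in advance, and fix $p$. Letting $\mu\uparrow\OPT^{\gamma_p}$ in the definition of the quantile gives $\Pr(U_a<\OPT^{\gamma_p})\le1-\gamma_p$. So the event $\max_{i\le n_p}U_i<\OPT^{\gamma_p}$ has probability at most $e^{-\gamma_pn_p}\le\delta/(2\zeta p^2)$. By Lemma~\ref{lem:valid}, applied given the configurations, the event that some interval of phase $p$ misses its $U_i$ has probability at most $n_p\cdot2\zeta^2/C=\zeta^2\delta/(18p^2)$.

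Summed over $p$, these probabilities total at most $(1/2+\zeta^3/18)\,\delta<3\delta/4$, since $\zeta^3<4.5$. If none of the events occurs, then at the end of every phase $p$ the stopping rule gives
\[
U_{i^*}\;\ge\;\LCB_{i^*}\;>\;\max_{i\le n_p}\UCB_i-\epsilon_p\;\ge\;\max_{i\le n_p}U_i-\epsilon_p\;\ge\;\OPT^{\gamma_p}-\epsilon_p .\qedhere
\]
\end{proof}

\section{Deferred Proofs: OUP and Termination}\label{app:rest}

\paragraph{Lemma~\ref{lem:close}:} \textit{Fix $i$ and $C$. Except with probability at most $2\zeta^2/C$, we have $\LCB_i\ge U_i-w_i$ and $\UCB_i\le U_i+w_i$ for all $m$ and $\kappa$.}

\begin{proof}
Fix $m$ and $\kappa=2^{l-1}$. The means of the two averages in \eqref{eq:key} enclose $U_i$ and differ by $u(\kappa)(1-F_i(\kappa))=w_i-2\alpha$. Hence $\LCB_i<U_i-w_i$ puts the first average more than $\alpha$ below its mean, and $\UCB_i>U_i+w_i$ puts the second more than $\alpha$ above its mean. By Hoeffding's inequality each event has probability at most $1/(Cm^2l^2)$. Sum over $m,l\ge1$.
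\end{proof}

\paragraph{Lemma~\ref{lem:shrink}:} \textit{If $i$ is pulled infinitely often with $C$ fixed, then $\UCB_i-\LCB_i\to0$.}

\begin{proof}
By \eqref{eq:bounds}, $0\le\UCB_i-\LCB_i\le2\alpha(m_i,\kappa_i)+u(\kappa_i)(1-\widehat F_i)$. The first term tends to $0$ because $\log_2\kappa_i\le m_i$. If $\kappa_i\to\infty$, the second term tends to $0$ because $u$ does. Otherwise the doubling test fails at every sufficiently late pull. For either test, failure means that the value of $u(\kappa_i)(1-\widehat F_i)$ left by the previous pull is below $2\alpha(m_i,\kappa_i)$. So the second term again tends to $0$.
\end{proof}

\paragraph{Theorem~\ref{thm:oup}:} \textit{With probability at least $1-\delta$, claims (a)--(d) hold throughout an execution of OUP.}

\begin{proof}
By Lemmas~\ref{lem:valid} and~\ref{lem:close}, except with probability at most $n\cdot4\zeta^2/C=4\zeta^2\delta/11<\delta$, every $i$ satisfies
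\[
U_i-w_i\le\LCB_i\le U_i\le\UCB_i\le U_i+w_i
\]
at all times. Assume this. Then $\opt$ is never eliminated, because $\UCB_\opt\ge U_\opt\ge U_{i^*}\ge\LCB_{i^*}$.

(a) We have $U_{i^*}\ge\LCB_{i^*}\ge\LCB_\opt\ge U_\opt-w_\opt$.

(b) We have $\UCB_i\le U_i+w_i<U_\opt\le\UCB_\opt$. So $i$ is not pulled, $w_i$ does not change, and the same holds in every later round.

(c) We have $\UCB_i\le U_i+w_i<U_\opt-w_\opt\le\LCB_\opt\le\LCB_{i^*}$.

(d) Both $\opt$ and the current $i^*$ survive each round, so they coincide if $|I|=1$. If OUP never stops, some $i$ is pulled infinitely often. Each value of $\UCB_i$ persists until $i$ is next selected, at which point it is at least $\UCB_\opt\ge U_\opt$. So in every round
\[
U_{i^*}\ge\LCB_{i^*}\ge\LCB_i\ge U_\opt-(\UCB_i-\LCB_i).
\]
By Lemma~\ref{lem:shrink}, $\Delta_{i^*}\to0$. There are finitely many configurations, so $\Delta_{i^*}=0$ from some round on.
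\end{proof}

\paragraph{Proposition~\ref{prop:ends}:} \textit{Every phase of COUP ends after finitely many pulls.}

\begin{proof}
If phase $p$ never ended, some $i$ in its finite pool would be pulled infinitely often. Whenever it is selected, $\UCB_i-\LCB_i\ge\max_{k\le n_p}\UCB_k-\max_{k\le n_p}\LCB_k\ge\epsilon_p$. This contradicts Lemma~\ref{lem:shrink}.
\end{proof}

\end{document}
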